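# Sharp Bounds on the Number of Optimization Subproblems for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many optimization problems over the feasible set a deterministic method needs in order to solve a monotone variational inequality in $R^n$, $n\ge3$. The mapping is fully known, and the feasible set is an unknown compact convex subset of the unit ball. Each subproblem may have any lower semicontinuous objective and is solved globally. For $C^1$ mappings whose curl is dominated by a skew-symmetric matrix with eigenvalues $\pm\mathrm i\omega_1,\pm\mathrm i\omega_2,\dots$, where $\omega_1\ge\omega_2\ge\cdots$, the worst-case number of subproblems for accuracy $\epsilon$ is of order $1+\sum_j\log_+(\omega_j/(j\epsilon))$. An extended projection method with cuts attains this bound. We also find the sharp order for continuous monotone mappings. Finally, each individual $C^1$ monotone mapping that violates the Frobenius integrability condition inside the ball requires order $\log(1/\epsilon)$ subproblems, with constants depending on the mapping.

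**Key Words.** Monotone variational inequalities, projection methods, optimization subproblems, cutting planes, lower complexity bounds.

## 1. Introduction

Let $X\subset R^n$ be nonempty, compact and convex, and let $F:R^n\to R^n$ be continuous and monotone. The variational inequality VI$(X,F)$ asks for $x^*\in X$ such that

$$F(x^*)^T(x-x^*)\ge0,\qquad\text{for all }x\in X.\tag{1}$$

We call $\hat x$ an $\epsilon$-solution if

$$\hat x\in X\quad\text{and}\quad F(x)^T(\hat x-x)\le\epsilon,\qquad\text{for all }x\in X.\tag{2}$$

The $0$-solutions are exactly the solutions of (1).

If $F$ is a gradient, then (1) is a single convex program. Otherwise, the usual approach is to solve a sequence of optimization problems over $X$. This covers the symmetric projection and relaxation methods (Refs. 1–2), the extragradient and mirror-prox methods (Refs. 3–4), and methods based on linear minimization. Zhao (Ref. 5) rewrote (1) in terms of the two mappings

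$$G(x)=x+\beta F(x),\qquad r(x)=x-P_X[x-\beta F(x)],$$

where $\beta>0$ and $P_X$ is the Euclidean projection. His extended projection method needs neither line searches nor Lipschitz continuity, and it allows a free choice of a metric and of a convex set $K\supseteq G(X)$. He concluded by asking for more efficient algorithms for the reformulated problem. This raises a more general question: how much can be gained from the best choice of metrics, localization sets and subproblems?

Several upper bounds are known. For Lipschitz mappings, $O(1/\epsilon)$ projections suffice (Ref. 4). Cutting-plane methods converge linearly, at a rate depending on $n$ (Refs. 6–7). For affine skew-symmetric mappings of low rank, Cox, Juditsky and Nemirovski (Ref. 8) obtain from linear subproblems a linear rate depending only on the rank. The published lower bounds that we know either hide the mapping (Refs. 6, 9) or prescribe the type of subproblem: proximal (Ref. 10), best response (Ref. 11), or linear (Ref. 12). They leave open whether a method that knows $F$ could do better with other subproblems.

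In this paper, $F$ is known, arithmetic is free, and $X$ is accessible through an exact global solver for arbitrary lower semicontinuous objectives. Only calls to this solver are counted. Let $W$ be a skew-symmetric matrix whose invariant planes carry the eigenvalues $\pm\mathrm i\omega_j$, where $\omega_1\ge\dots\ge\omega_{\lfloor n/2\rfloor}\ge0$. Put

$$\Phi(W,\epsilon)=\sum_j\log_+\frac{\omega_j}{j\epsilon},\qquad \log_+t=\max\{\log t,0\}.\tag{3}$$

Consider deterministic methods, dimensions $n\ge3$, sets $X$ in the unit ball, and $C^1$ monotone mappings whose curl is dominated by $W$ (Definition 2.2). We prove that the worst-case number of subproblems lies between two absolute multiples of $1+\Phi(W,\epsilon)$. This holds for every $W$ and every $\epsilon$, with no relation between $n$ and $\epsilon$. The symmetric part of the Jacobian may be arbitrarily large. For affine mappings, the upper bound uses only projections in one fixed metric, so that in the worst case even global nonconvex optimization saves only a constant factor.

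We also obtain the sharp order in the setting of Ref. 5, where $F$ is merely continuous and monotone. Finally, we show that a logarithmic number of subproblems is needed for every $C^1$ monotone mapping that violates the Frobenius condition.

Section 2 develops the algorithm and the upper bounds. Section 3 proves the lower bounds, and Section 4 contains the conclusions.

## 2. Extended Projection Methods with Cuts

Let $B$ be the closed Euclidean unit ball, and write $\|v\|_H^2=v^THv$.

**Definition 2.1.** A *method* is a deterministic procedure that knows $F$ and $\epsilon$, but not $X$. At each step it chooses, from the earlier answers, a lower semicontinuous function $f:R^n\to R\cup\{+\infty\}$. It receives $\operatorname{opt}(f,X)$, the lexicographically smallest global minimizer of $f$ on $X$. At the end it outputs a point. We denote by $N(F,\epsilon)$ the least number of steps with which some method outputs an $\epsilon$-solution for every nonempty compact convex $X\subseteq B$.

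**Definition 2.2.** Let $|W|=(W^TW)^{1/2}$. The class $\mathcal F(W)$ consists of the $C^1$ monotone mappings on $R^n$ whose curl $\Omega=(DF-DF^T)/2$ satisfies

$$|a^T\Omega(x)b|\le\|a\|_{|W|}\,\|b\|_{|W|},\qquad\text{for all }x,a,b\in R^n.$$

This class contains every affine monotone mapping with skew-symmetric part $W$. It also contains every mapping $\nabla\phi(x)+Wx$ with $\phi$ convex and $C^2$.

The algorithm rests on an inequality of two-mapping type. Let $\Gamma$ map $X$ into $B$, and let $H$ be symmetric and positive definite. A *cut rule* for $(\Gamma,H)$ uses one subproblem to assign to any $y\in R^n$ a point $p\in X$ and a vector $g$ such that

$$F(x)^T(p-x)\le g^T[y-\Gamma(x)]-\tfrac12\|g\|_{H^{-1}}^2,\qquad\text{for all }x\in X.\tag{4}$$

Our first cut rule is Corollary 2.1 of Ref. 5, with an arbitrary feasible point in place of a solution. Recall that $G$ is a homeomorphism of $R^n$.

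**Lemma 2.1.** Suppose that $G(X)\subseteq y^0+\Delta B$. Let $\Gamma=(G-y^0)/\Delta$ and $H=(\Delta^2/2\beta)I$. Given $y$, set

$$v=\Gamma^{-1}(y),\qquad p=P_X[v-\beta F(v)],\qquad g=(\Delta/\beta)(v-p).$$

Then (4) holds.

*Proof.* Put $r=v-p$ and let $x\in X$. The projection inequality gives $r^T(p-x)\ge\beta F(v)^T(p-x)$. Therefore,

$$\begin{aligned}r^T[G(v)-G(x)]-\|r\|^2&=r^T(p-x)+\beta r^T[F(v)-F(x)]\\&\ge\beta F(x)^T(p-x)+\beta[F(v)-F(x)]^T(v-x).\end{aligned}$$

Drop the last term, which is nonnegative, and divide by $\beta$. □

The second rule places the whole symmetric part of $F$ in the subproblem, by means of the radial potential of the Poincaré lemma. The vector $g$ is a correction of the kind used in Refs. 13–14.

**Lemma 2.2.** Let $F\in\mathcal F(W)$, $X\subseteq B$, and let $H\succeq|W|$ be positive definite. Given $y$, define

$$\phi_y(x)=\int_0^1F(y+t(x-y))^T(x-y)\,dt.$$

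Let $p$ minimize $\phi_y(x)+\frac12\|x-y\|_H^2$ on $X$, and set $g=F(p)-\nabla\phi_y(p)+H(y-p)$. Then (4) holds with $\Gamma$ the identity.

*Proof.* Put $d=p-y$. We have

$$F(p)=\int_0^1[F+t\,DF\,d](y+td)\,dt,\qquad\nabla\phi_y(p)=\int_0^1[F+t\,DF^Td](y+td)\,dt.$$

Hence

$$u:=F(p)-\nabla\phi_y(p)=\int_0^12t\,\Omega(y+td)\,d\,dt.$$

It follows that $u^Td=0$ and $\|u\|_{H^{-1}}\le\|d\|_H$. Since $g=u-Hd$, we obtain

$$g^Td=-\|d\|_H^2,\qquad\|g\|_{H^{-1}}^2\le2\|d\|_H^2.$$

The optimality of $p$ gives $[F(p)-g]^T(x-p)\ge0$ for $x\in X$. By monotonicity,

$$F(x)^T(p-x)\le F(p)^T(p-x)\le g^T(p-x)=g^T(y-x)-\|d\|_H^2,$$

which implies (4). □

Instead of keeping the set $K$ of Ref. 5 fixed, we cut it at every iteration. Step 1 below is the center-of-gravity method with a Gaussian weight; centroids of log-concave weights are also used in learning theory (Ref. 15). Step 2 computes an accuracy certificate, as in Ref. 7.

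**Algorithm 2.1.**

**Step 0.** Fix a cut rule for $(\Gamma,H)$ and a number $\eta>0$ with $H\succeq\eta I$. Let $\gamma$ be the centered Gaussian measure with covariance $(\epsilon/2\eta)I$. Set $K_0=R^n$ and $i=1$.

**Step 1.** Let $y^i$ be the barycenter of $\gamma$ restricted to $K_{i-1}$. Apply the cut rule at $y^i$ to obtain $p^i$ and $g^i$. Put
$$\ell_i(y)=(g^i)^T(y^i-y)-\tfrac12\|g^i\|^2_{H^{-1}}.$$

**Step 2.** Find convex weights $\theta_1,\dots,\theta_i$ minimizing $\max_{y\in B}\sum_j\theta_j\ell_j(y)$. If the minimum is at most $\epsilon$, output $\sum_j\theta_jp^j$. Otherwise, set
$$K_i=\{y\in K_{i-1}:(g^i)^T(y^i-y)\ge0\},$$
increase $i$ by one, and go to Step 1.

We use two known facts. First, a half-space containing the barycenter of a log-concave probability density has measure at least $1/e$ (Ref. 16, Lemma 5.12). Second, under a centered Gaussian measure, an intersection of symmetric slabs has measure at least the product of their measures (Ref. 17).

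**Lemma 2.3.** Algorithm 2.1 outputs an $\epsilon$-solution after at most

$$1+\tfrac52\left[\eta/\epsilon+\tfrac12\log\det(H/\eta)\right]$$

subproblems.

*Proof.* Averaging (4) with the weights $\theta_j$ shows that the output satisfies (2).

Suppose that the algorithm has not stopped at iteration $N$. Then no $g^i$ vanishes, and the first fact gives $\gamma(K_N)\le(1-1/e)^N$. By the minimax theorem, there is $\bar y\in B$ with $\ell_i(\bar y)>\epsilon$ for all $i\le N$. Thus

$$(g^i)^T(y^i-\bar y)>\epsilon+\tfrac12\|g^i\|_{H^{-1}}^2\ge\sqrt{2\epsilon}\,\|g^i\|_{H^{-1}}.$$

Consequently $K_N\supseteq\bar y+S$, where

$$S=\{w:|(g^i)^Tw|\le\sqrt{2\epsilon}\,\|g^i\|_{H^{-1}},\ i\le N\}.$$

Let $\nu$ be the centered Gaussian measure with covariance $(\epsilon/2)H^{-1}$. Under $\nu$, each slab defining $S$ has a half-width of two standard deviations, so $\nu(S)\ge0.95^N$. Since $H\succeq\eta I$, we have $d\gamma/d\nu\ge\det(H/\eta)^{-1/2}$. Since $S=-S$, Jensen's inequality gives $\gamma(\bar y+S)\ge e^{-\eta/\epsilon}\gamma(S)$. Hence

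$$e^{-\eta/\epsilon}\det(H/\eta)^{-1/2}\,0.95^N\le(1-1/e)^N.$$

The lemma follows from $\log[0.95/(1-1/e)]>2/5$. □

**Theorem 2.1.**

(i) For every $F\in\mathcal F(W)$, we have $N(F,\epsilon)\le7[1+\Phi(W,\epsilon)]$.

(ii) Let $F$ be continuous and monotone, and let a ball of radius $\Delta$ containing $G(X)$ be known. Put $\kappa=\Delta^2/(2\beta\epsilon)$. Then an $\epsilon$-solution is found with at most $1+5n\log(1+\kappa/n)$ Euclidean projections.

*Proof.* (i) Let $h$ be the number of indices $j$ with $\omega_j\ge j\epsilon$, and put $\eta=(h+1)\epsilon$. Obtain $H$ from $|W|$ by raising all eigenvalues below $\eta$ to $\eta$. Since $\omega_j<\eta$ for $j>h$,

$$\tfrac12\log\det(H/\eta)=\sum_{j\le h}\log_+(\omega_j/\eta)\le\Phi.$$

Also $\omega_j\ge h\epsilon$ for $j\le h$, so $\Phi\ge\log(h^h/h!)\ge(h-1)\log2$. Now apply Lemmas 2.2 and 2.3.

(ii) Apply Lemmas 2.1 and 2.3 with $H=\kappa\epsilon I$ and $\eta=\epsilon\min\{\kappa,n\}$. The bracket in Lemma 2.3 equals $\min\{\kappa,n\}+(n/2)\log_+(\kappa/n)$, which is at most $2n\log(1+\kappa/n)$. □

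**Remark 2.1.** If $F(x)=Mx+q$, the subproblem in Lemma 2.2 is a projection in the fixed metric $H+(M+M^T)/2$. If $F=\nabla\phi+Wx$ with $\phi$ convex, it is a convex program. In general it may be nonconvex, but the proof uses only the stationarity of $p$.

## 3. Lower Bounds

In this section, $\lesssim$ and $\gtrsim$ denote inequalities up to absolute positive constants.

We argue with a resisting oracle (Ref. 6). As is customary for queries to an NP oracle, it answers as favorably as a family of remaining instances permits.

Fix a method. Say that a compact convex set $O$ *supports* the answers $p^1,\dots,p^i$ if it contains them, and every compact convex $X$ with $\{p^1,\dots,p^i\}\subseteq X\subseteq O$ produces these answers. Definition 2.1 immediately gives the following principle.

**(P)** Suppose that $O$ supports $p^1,\dots,p^i$, and that $f$ is the next objective. Let $Y\subseteq O$ be nonempty and compact, not necessarily convex, and put $p=\operatorname{opt}(f,Y)$. Then every compact convex $O'$ with $\{p^1,\dots,p^i,p\}\subseteq O'\subseteq Y$ supports $p^1,\dots,p^i,p$.

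The difficulty is that nothing is known about $p$ except that $p\in Y$. We take for $Y$ a union of three half-spaces, attached to three points that improve on each other cyclically. We first record a fact on convex bodies.

**Lemma 3.1.** Let $w$ be uniformly distributed on a convex body in $R^d$, $d\ge2$, with mean zero and identity covariance. The density $\varphi$ of its orthogonal projection on any plane satisfies

$$\varphi(v)\gtrsim1\quad\text{for }\|v\|\le1/9,\qquad\varphi(v)\lesssim e^{-c\|v\|}\quad\text{for all }v,$$

where $c>0$ is absolute. The body contains every point of norm less than $1/9$.

*Proof.* The density $\varphi$ is isotropic and log-concave. The lower bound and the bound $\varphi\lesssim1$ are contained in Theorem 5.14 of Ref. 16. If $\varphi(v)\ge\varphi(0)/2$, then $\varphi\gtrsim1$ on the convex hull of $v$ and the disc of radius $1/9$, which forces $\|v\|\lesssim1$. Log-concavity along rays now gives the exponential decay. The last assertion follows from the lower bound by separation. □

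Let $k\ge1$ satisfy $2k<n$ and $\omega_k>0$. Let $V$ be the sum of the first $k$ invariant planes of $W$, and put $d=2k+1$. For $y=(x,t)$ and $y'=(x',t')$ in $V\times R\cong R^d$, define

$$[y,y']=(Wx)^Tx'+t'-t.\tag{5}$$

This bracket is affine in each argument, and $[y,y']=-[y',y]$.

Let $C\subset R^d$ be a convex body with barycenter $m$ and covariance matrix $\Sigma$. Put

$$w(y)=\Sigma^{-1/2}(y-m),\qquad\tilde y=(1,w(y))\in R^{d+1}.$$

Then $[y,y']=\tilde y^TA\tilde y'$ for a skew-symmetric matrix $A$ of order $2k+2$. Write its eigenvalues as $\pm\mathrm i\lambda_j(C)$, with $\lambda_0\ge\dots\ge\lambda_k$, and define

$$\Psi(C)=\operatorname{vol}(C)/\lambda_0(C).$$

Taking determinants in the change of coordinates from $(1,x,t)$ to $\tilde y$ gives

$$\lambda_0\lambda_1\cdots\lambda_k=\omega_1\cdots\omega_k\sqrt{\det\Sigma}.$$

Since the Gaussian law maximizes entropy for a given covariance, $\operatorname{vol}(C)\le(2\pi e)^{d/2}\sqrt{\det\Sigma}$. Therefore,

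$$\lambda_1(C)^k\ge(2\pi e)^{-d/2}\,\omega_1\cdots\omega_k\,\Psi(C).\tag{6}$$

The next lemma is the main step. One subproblem may destroy most of the volume of $C$, but it reduces $\Psi$ only by a constant factor.

**Lemma 3.2.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $C$ be a convex body, $\tau=10^{-3}$, and $\delta=\tau^2\lambda_1(C)/2$. Then there is a three-point set $Z\subset C$ such that, whenever $p\in R^d$ satisfies $\max_{z\in Z}[z,p]\ge0$, some $z\in Z$ satisfies $[z,p]\ge0$ and makes

$$C'=\{y\in C:\ \delta\le[z,y]\le3\delta,\ [y,p]\ge0\}$$

a convex body with $\Psi(C')\ge c_0\Psi(C)$.

*Proof.* *Construction of $Z$.* Write

$$A=\lambda_0(\alpha_1\alpha_2^T-\alpha_2\alpha_1^T)+A_1,$$

where $\alpha_1,\alpha_2$ are orthonormal, $A_1\alpha_1=A_1\alpha_2=0$, and $\|A_1\|=\lambda_1$. Rotating this pair in its plane, we may assume that the first coordinate of $\alpha_1$ vanishes. Put

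$$\tilde o=(1,0,\dots,0)+\alpha_1/100,\qquad\Pi=\{v:\tilde o^TAv=0\}.$$

By Cauchy interlacing for the Hermitian matrix $\mathrm iA$, the compression of $A$ to the hyperplane $\Pi$ has norm at least $\lambda_1$. Hence there are $a,b\in\Pi$, of norm at most $1$, with $a^TAb=\lambda_1$. Subtract multiples of $\tilde o$ from $a$ and $b$ so that their first coordinates vanish. They remain in $\Pi$, the value $a^TAb$ is unchanged, and their norms are at most $2$.

Define $Z=\{z_1,z_2,z_3\}$ by

$$\tilde z_1=\tilde o+\tau a,\qquad\tilde z_2=\tilde o+\tau b,\qquad\tilde z_3=\tilde o-\tau(a+b).$$

With indices modulo $3$, we have

$$[z_{j-1},z_j]=2\delta,\qquad\|w(z_j)\|\le0.014,\qquad\alpha_1^T\tilde z_j\ge0.006.\tag{7}$$

In particular, $Z\subset C$ by Lemma 3.1.

*Choice of $z$.* Suppose that $[z_j,p]\ge0$. If also $[z_{j-1},p]\ge0$, take $z=z_{j-1}$ and $y_0=z_j$. Otherwise, take $z=z_j$ and $y_0=2z_j-z_{j-1}$. In both cases,

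$$[z,p]\ge0,\qquad[z,y_0]=2\delta,\qquad[y_0,p]\ge0,\qquad\|w(y_0)\|\le0.03.\tag{8}$$

*Volume of $C'$.* Put $v=A^T\tilde z$, so that $[z,y]=v^T\tilde y$. Let $s$ be the norm of the last $d$ coordinates of $v$. By (7), $0.006\lambda_0\le\|v\|\le2\lambda_0$. Since $v^T\tilde z=0$, the first coordinate of $v$ has modulus at most $s\|w(z)\|$. Hence $0.005\lambda_0\le s\le2\lambda_0$, and so $\delta/s\le10^{-4}$.

Project $w$ on a plane containing the gradients, with respect to $w$, of $[z,\cdot]$ and $[\cdot,p]$. Consider the rectangle centered at the image of $y_0$, with half-side $\delta/s$ along the first gradient and half-side $1/100$ across it. It lies in the disc of radius $1/9$. By (8), the inequalities $\delta\le[z,y]\le3\delta$ hold on all of it, and $[y,p]\ge0$ holds on at least half of it. Lemma 3.1 yields

$$\operatorname{vol}(C')/\operatorname{vol}(C)\gtrsim\delta/s\gtrsim\lambda_1/\lambda_0.\tag{9}$$

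*Estimate of $\lambda_0(C')$.* Let $Q$ be the mean of $\tilde y\tilde y^T$ over $C'$. The normalized coordinates $\tilde y'$ of $C'$ satisfy $\tilde y=T\tilde y'$ with $TT^T=Q$. Hence

$$\lambda_0(C')=\|Q^{1/2}AQ^{1/2}\|.$$

Let $\xi\in R^{d+1}$ be a unit vector. Project $w$ on a plane containing the last $d$ coordinates of $\xi$ and of $v$. The image of $C'$ lies in a strip of width $2\delta/s$. The exponential bound in Lemma 3.1 therefore gives

$$\int_{C'}(\xi^T\tilde y)^2\,dy\lesssim(\delta/s)\operatorname{vol}(C).$$

Together with (9), this shows that $\|Q\|\lesssim1$.

Since $|v^T\tilde y|\le3\delta$ on $C'$, we also have $\|Q^{1/2}v\|\le3\delta$. Consequently the vector

$$u=v-A_1^T\tilde z=\lambda_0[(\alpha_1^T\tilde z)\alpha_2-(\alpha_2^T\tilde z)\alpha_1]$$

satisfies $\|Q^{1/2}u\|\lesssim\lambda_1$. Moreover,

$$A=\frac{\alpha_1u^T-u\alpha_1^T}{\alpha_1^T\tilde z}+A_1.$$

By (7), it follows that $\lambda_0(C')\lesssim\lambda_1$. Combining this with (9) gives $\Psi(C')\gtrsim\Psi(C)$. □

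We can now prove the main result.

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. For every $n\ge3$ and every skew-symmetric $n\times n$ matrix $W$, there is a vector $q$ with $\|q\|=6\omega_1$ such that $F_0(x)=Wx+q$ satisf/ies, for all $\epsilon>0$,

$$c\,[1+\Phi(W,\epsilon)]\le N(F_0,\epsilon)\le\sup_{F\in\mathcal F(W)}N(F,\epsilon)\le7\,[1+\Phi(W,\epsilon)].$$

*Proof.* By Theorem 2.1, only the first inequality remains. Clearly $N(F_0,\epsilon)\ge1$, since the output must be feasible.

Put $\bar k=\lfloor(n-1)/2\rfloor$. Let $u$ be a unit vector orthogonal to the first $\bar k$ invariant planes of $W$, and set $q=6\omega_1u$. Fix the integer

$$L=\left\lceil16\tau^{-2}(2\pi e)^{3/2}/\pi\right\rceil,$$

and define

$$\Phi_L=\sum_{j\le\bar k}\log_+\frac{\omega_j}{Lj\epsilon}.$$

We show that every method with $N\le\Phi_L/\log(1/c_0)$ steps fails. We may assume that $\Phi_L>0$, so that $\epsilon<\omega_1$. Let $k$ be the number of positive terms in $\Phi_L$.

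Identify $(x,t)\in V\times R$ with $x+tu/(6\omega_1)\in R^n$. Since $Wu$ is orthogonal to both $V$ and $u$,

$$F_0(y)^T(y'-y)=[y,y'].$$

Start with

$$O_0=\{\|x\|\le\tfrac12,\ |t|\le3\omega_1\}\subseteq B,\qquad C_0=\{\|x\|\le\tfrac12,\ |t|\le\omega_1\}.$$

For $C_0$, the matrix $A$ splits into two blocks, of norms $\omega_1/\sqrt3$ and $\omega_1/(8k+8)$. Volumes are taken in the coordinates $(x,t)$, so $\operatorname{vol}(C_0)=2\omega_1(\pi/4)^k/k!$. Hence $\Psi(C_0)\ge(\pi/4)^k/k!$.

We construct answers $p^i$, compact convex sets $O_i$, and convex bodies $C_i$ such that:

(a) $O_i$ supports $p^1,\dots,p^i$;

(b) every $y\in C_i$ satisfies $y\in O_i$ and $y-(0,2\epsilon)\in O_i$;

(c) $[y,p^j]\ge0$ for all $y\in C_i$ and $j\le i$;

(d) $\Psi(C_i)\ge c_0^i\,\Psi(C_0)$.

These conditions hold for $i=0$. Suppose that they hold for some $i<N$. By (6), (d), the inequality $d\le3k$, and the choice of $L$,

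$$\lambda_1(C_i)^k\ge(4\epsilon/\tau^2)^k\,c_0^i\,e^{\Phi_L}\ge(4\epsilon/\tau^2)^k.$$

Thus Lemma 3.2 applies to $C_i$ with $\delta\ge2\epsilon$. Let $Z$ be the set it provides, let $f$ be the next objective, and put

$$Y=\{y\in O_i:\max_{z\in Z}[z,y]\ge0\},\qquad p^{i+1}=\operatorname{opt}(f,Y).$$

The set $Y$ is compact and contains $Z$. Take $z$ and $C_{i+1}=C'$ from Lemma 3.2 with $p=p^{i+1}$, and set

$$O_{i+1}=\{y\in O_i:[z,y]\ge0\}\subseteq Y.$$

This set contains $p^{i+1}$. It contains the earlier answers by (c), because $z\in C_i$. Hence (P) gives (a). For $y\in C_{i+1}$, we have $[z,y]\ge\delta$ and $[z,y-(0,2\epsilon)]\ge\delta-2\epsilon\ge0$, which gives (b). Conditions (c) and (d) follow from the lemma.

Let $\hat y$ be the output after these $N$ answers, and pick $y\in C_N$. If $\hat y\notin O_N$, take $X=O_N$. If $\hat y\in O_N$ and $[y,\hat y]<0$, take $X=\{y'\in O_N:[y,y']\ge0\}$. In either case $X$ produces the given answers, and $\hat y\notin X$. In the remaining case, take $X=O_N$. Then $y'=y-(0,2\epsilon)$ belongs to $X$, and

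$$F_0(y')^T(\hat y-y')=[y,\hat y]+2\epsilon>\epsilon.$$

So the method fails, and $N(F_0,\epsilon)\gtrsim1+\Phi_L$.

It remains to compare $\Phi_L$ with $\Phi$. Each term of (3) with $j<L$ is at most $\log L+\Phi_L$. For $j\ge L$, put $i=\lfloor j/L\rfloor$. Then $i\le\bar k$ and $\omega_j/(j\epsilon)\le\omega_i/(Li\epsilon)$, and each $i$ occurs at most $L$ times. Therefore $\Phi\le L\log L+2L\Phi_L$. Since $L$ is absolute, the proof is complete. □

For a ball of radius $R$, rescaling replaces each $\omega_j$ by $R^2\omega_j$. This settles the setting of Ref. 5 as well.

**Corollary 3.1.** Let $n\ge3$, let $\beta,\Delta,\epsilon>0$, and put $\kappa=\Delta^2/(2\beta\epsilon)$. Consider all continuous monotone $F$ on $R^n$ and all compact convex $X$ for which $G(X)$ lies in a known ball of radius $\Delta$. The worst-case number of subproblems needed by a deterministic method lies between two absolute multiples of

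$$1+n\log(1+\kappa/n).$$

*Proof.* The upper bound is Theorem 2.1(ii). For the lower bound, take $\omega_j=1/\beta$ for all $j\le m=\lfloor n/2\rfloor$, and apply Theorem 3.1 in the ball of radius $\Delta/\sqrt2$. Since $\|I+\beta W\|\le\sqrt2$, the condition on $G(X)$ holds. After rescaling, $\Phi=\sum_{j\le m}\log_+(\kappa/j)$. This is at least $\lfloor\kappa/2\rfloor\log2$ if $\kappa\le2m$, and at least $m\log(\kappa/m)$ otherwise. □

These lower bounds use particular mappings. We next consider an arbitrary given mapping. If $F$ is a gradient, then $N(F,\epsilon)=1$ for all $\epsilon$. Where $F\ne0$, it can be a scalar multiple of a gradient only if its Jacobian is symmetric on the hyperplane $F^\perp$. This is the Frobenius condition. Its failure at a single point already rules out a bounded number of subproblems.

**Theorem 3.2.** Let $F$ be $C^1$ and monotone on $R^n$. Suppose that $\bar y$ is interior to $B$, that $F(\bar y)\ne0$, and that

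$$a^TDF(\bar y)b\ne b^TDF(\bar y)a,\qquad\text{for some }a,b\perp F(\bar y).$$

Then there are $c_F,C_F>0$ such that, for all sufficiently small $\epsilon$,

$$c_F\log(1/\epsilon)\le N(F,\epsilon)\le C_F\log(1/\epsilon).$$

*Proof.* Since $G(B)$ is bounded, the upper bound follows from Theorem 2.1(ii). For the lower bound, we work in the affine space $\bar y+\operatorname{span}\{a,b,F(\bar y)\}$ and replace $F$ by its component parallel to this space.

*Local model.* Let $M$ be the $2\times2$ matrix $(a,b)^TDF(\bar y)(a,b)$. Its skew-symmetric part is nonzero and is unchanged by changes of the basis $a,b$ with determinant one. Such a change can make the eigenvalues of its positive semidefinite symmetric part arbitrarily close to each other. We may therefore assume that $M$ has no real eigenvalue.

For $m$ near $\bar y$, choose a basis $a(m),b(m),u(m)$, continuous in $m$ and extending $a,b$, such that

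$$F(m)^Ta(m)=F(m)^Tb(m)=0,\qquad F(m)^Tu(m)=1.$$

For $h>0$, use coordinates $(x,t)\in R^2\times R$ defined by

$$y=m+h[x_1a(m)+x_2b(m)]+h^2t\,u(m).$$

Let $E(m,h)$ be the set where $\|x\|\le1$ and $|t|\le1$. For $y=(x,t)\in E(m,h)$ and any point $p=(\xi,\theta)$,

$$h^{-2}F(y)^T(p-y)=(1+o(1))(\theta-t)+(Mx+o(1))^T(\xi-x).\tag{10}$$

The $o(1)$ terms do not depend on $p$, and they tend to zero uniformly in $y$ as $(m,h)\to(\bar y,0)$.

Fix a small $\rho>0$ with $2\rho\|M^{-1}\|\le1$. Suppose that $F(y)^T(p-y)\ge0$ for all $y\in E(m,h)$. In (10), take $t=1$ and $x=-2\rho M^{-1}\xi/\|\xi\|$, or $x=0$ if $\xi=0$. Since $x^TMx\ge0$, for $(m,h)$ near $(\bar y,0)$ we obtain

$$\theta\ge\tfrac12+\rho\|\xi\|.\tag{11}$$

*Choice of constants.* For a unit vector $v\in R^2$, consider the inequalities

$$\rho v^Tx<t<-x^TMx,\qquad v^TMx<-\rho.\tag{12}$$

The functions $\rho v^Tx+x^TMx$ and $v^TMx+\rho$ vanish at $x_*=-\rho M^{-1}v$. Their gradients there are $M^Tx_*$ and $M^Tv$. These are independent because $M$ has no real eigenvector. Hence both functions are negative at points arbitrarily close to $x_*$.

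For small $\rho$, system (12) therefore has a solution with $\|x\|<1$ and $|t|<1$. By compactness of the unit circle, there is $\sigma>0$ such that, for every $v$, some point $y_v$ has a $\sigma$-neighborhood, in the coordinates $(x,t)$, that lies in $E(m,h)$ and satisfies (12) with slack $\sigma$.

There is also $\vartheta\in(0,1)$, independent of $m,h,v$, such that $E(y_v,\vartheta h)$ lies in this neighborhood. Indeed,

$$F(m)^Ta(y_v)=[F(m)-F(y_v)]^Ta(y_v)=O(h),$$

and likewise for $b(y_v)$. So the coordinates of points of $E(y_v,\vartheta h)$ differ from those of $y_v$ by $O(\vartheta)$.

*The resisting oracle.* Start with $O=E(\bar y,h_0)\subset B$, where $h_0$ is small. We maintain a set $O$ supporting the answers, and a set $E(m,h)\subseteq O$ on which $F(y)^T(p^j-y)\ge0$ for every answer $p^j$.

Given the next objective $f$, let

$$p=(\xi,\theta)=\operatorname{opt}\bigl(f,\ O\cap\{t\ge-\rho\|x\|\}\bigr).$$

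Choose a unit vector $v$ with $\xi=-\|\xi\|v$, and put $O'=O\cap\{t\ge\rho v^Tx\}$. This set contains $p$, and it contains the earlier answers by (11). By (P), it supports all the answers. By (12), it contains $E(y_v,\vartheta h)$.

For $y\in E(y_v,\vartheta h)$, relations (10) and (12) give

$$h^{-2}F(y)^T(p-y)\ge(\theta+\rho\|\xi\|)+\sigma\|\xi\|+\sigma-o(1)(|\theta|+\|\xi\|+2).$$

Here $\theta+\rho\|\xi\|\ge0$ and $|\theta|\le(\theta+\rho\|\xi\|)+\rho\|\xi\|$. The right side is thus nonnegative if $h_0$ was chosen small enough. The construction continues with $O'$ and $E(y_v,\vartheta h)$.

After $N$ steps, $h=\vartheta^Nh_0$. A successful output $\hat y$ must lie in $O$. It must also satisfy $F(y)^T(\hat y-y)\ge0$ for every $y\in E(m,h)$; otherwise, intersecting $O$ with the corresponding half-space excludes $\hat y$ and retains all the answers. By (11), $F(m)^T(\hat y-m)\ge h^2/2$. Taking $X=O$, we conclude that $\epsilon\ge\vartheta^{2N}h_0^2/2$. □

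**Remark 3.1.** Theorem 3.1 includes regimes between the two classical rates. If $W$ has rank $2k$ and its nonzero singular values equal one, the complexity is of order $1+k\log(1+1/(k\epsilon))$. If $\omega_j=j^{-\alpha}$ for a fixed $\alpha\ge0$, with $\epsilon\le1$ and $n\ge2\epsilon^{-1/(1+\alpha)}$, it is of order $\epsilon^{-1/(1+\alpha)}$.

**Remark 3.2.** The lower bound for $F_0$ requires $n\ge3$. In the plane, let $F_0(x)=W(x-\bar x)$ with $W\ne0$. Projecting $\bar x$ on $X$ either solves the problem or gives a closed half-plane that contains $X$ but not $\bar x$. On that half-plane, $F_0$ is a positive multiple of the gradient of a suitably oriented polar angle about $\bar x$. Minimizing this angle over $X$ solves (1), so two subproblems suffice.

## 4. Conclusions

For deterministic methods and $n\ge3$, Theorem 3.1 gives the worst-case cost of reducing a variational inequality in the class $\mathcal F(W)$ to optimization over its feasible set. Up to absolute constants, this cost depends only on the spectrum of $W$ and the accuracy. Corollary 3.1 shows that the two-mapping inequality of Ref. 5, combined with a shrinking localization set, is optimal in the same sense for continuous monotone mappings.

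These results count subproblems only. They do not account for the work of computing barycenters or inverting $G$. For an individual mapping, a large symmetric part may make the true cost smaller than (3) indicates, and Theorem 3.2 determines only its order in $\epsilon$. We have not proved the lower bounds for randomized methods.
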